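\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Definition}{Definition}[section]
\DeclareMathOperator{\vol}{vol}

\title{When Almost Every Proxy Is Catastrophic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cross, Cymbalista, Harwood and Faustino showed that a catastrophic value function can always pass a test that requires agreement with human value up to a tolerance $\alpha$, except with probability $\beta$. They left open how common such functions are. We answer this for value functions on $[0,1]^n$ obtained by applying a saturating link to a polynomial, with the uniform measure on coefficients and a sampling density bounded above and below. Let $v$ be the arcsine measure of the states whose human value is at least $1-\alpha$. If $\beta$ is small and $\beta\ge Cv^2$, then, as the degree $d$ grows, all but an $e^{-\Theta(d^{n+1})}$ fraction of the functions that pass are maximized only near the corners of the cube, whatever humans think of those corners. If $\beta\le cv^2$, and the near-perfect states form a small set containing a ball of comparable size, almost all of them are maximized only near that set. For human values with one quadratic interior peak and worthless corners, this is a zero-one law for $\eta$-catastrophe, $0<\eta<1/2$, with threshold $\beta\asymp\alpha^n$. In particular, tightening the tolerance alone can change the typical outcome from nearly optimal to nearly worthless.
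\end{abstract}

\section{Introduction}\label{sec:intro}
An AI system that has passed an alignment test may still hold values that differ from ours in places the test barely examined. How worried we should be depends on more than whether a dangerous system could pass. A test that admits one dangerous system among a great many safe ones is useful. A test whose successful candidates are nearly all dangerous is not.

Cross et al.\ \cite{cross} settled the question of possibility. In their continuous framework, every test admits a value function whose optimization drives human value to its minimum. Their construction places a thin spike on a worst state. They regard it as unnatural, expect natural proxies to be well aligned once the test is strong, and propose studying the probability of catastrophe under a distribution on proxies.

In this paper, we determine how far their theorem can be improved from ``some proxy'' to ``almost every proxy'' in a classical family of universal approximators. The agent scores states with a polynomial, and its value is a bounded increasing function of the score. We measure sets of agents by the volume of their coefficients. Volume fractions do not depend on the polynomial basis, and no reference machine has to be chosen.

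When the degree is large, the test is strict and its error rate is above a threshold, almost every agent that passes pushes every degree of freedom of the world close to an extreme setting. This is catastrophic whenever humans assign little value to such settings. Below the threshold, under a mild shape condition on the near-perfect states, almost every agent is close to optimal. Up to constants, the threshold is the \emph{square} of the measure of the near-perfect states. Since that set shrinks with the tolerance, demanding greater accuracy can move the researchers to the wrong side of the threshold.

\subsection{Section Rundown}
Section~\ref{sec:related} places the results among earlier work. Section~\ref{sec:scenario} recalls the continuous framework of \cite{cross}. Section~\ref{sec:poly} introduces polynomial agents, states the results and gives an example. Section~\ref{sec:discussion} discusses their scope. The proofs of the theorems are in Appendix~\ref{sec:proofs}.

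\section{Related Work}\label{sec:related}
The closest result is Theorem 5.1 of \cite{cross}, which gives the existence of catastrophic proxies. Theorem 4.2 of that paper shows that, in a finite world, the error rate needed for existence is essentially the fraction of perfect states. Our threshold is a counterpart for prevalence. Zhuang and Hadfield-Menell \cite{zhuang} study proxies that omit attributes, and Fluri et al.\ \cite{fluri} show that low training error is compatible with high regret. Marklund et al.\ \cite{marklund} prove a lower bound on the information needed to specify a safe objective when true rewards are independent across outcomes or cells of outcomes. We instead fix one continuous human value function and measure the set of agents that pass a given test.

Arguments that most goals consistent with training are dangerous are known as counting arguments. They are presented by Carlsmith \cite{carlsmith} and criticized by Belrose and Pope \cite{belrose}. Turner et al.\ \cite{turner} prove a formal result about most reward functions, without conditioning on a test. Russell \cite{russell} suggested that optimizers will tend to set unconstrained variables to extreme values. In our setting this happens even though the agent is tested on every variable. Sampling parameters conditioned on fitting the data has been studied as a model of training \cite{mingard}.

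The mechanism is a relative of Runge's phenomenon; see \cite{ptk,wein} for its role in polynomial fitting. Brudnyi and Ganzburg \cite{bg} found how large a polynomial on a convex body can be when it is bounded outside a small set. The rate $\beta^{1/(2n)}$ in our proofs is their worst-case rate. We show that, above the threshold, it is attained up to a constant by the typical proxy, and we locate the maximizers. Volumes of sup-norm balls of polynomials on a fixed set are studied in depth by Berman and Boucksom \cite{bb}. Here the exceptional set varies with the polynomial, and we use elementary estimates instead. Pinasco and Zalduendo \cite{pz} show that random homogeneous polynomials nearly attain their norm at vertices of the cube, in the different regime of fixed degree, growing dimension and no conditioning.

\section{Alignment Scenario}\label{sec:scenario}
The definitions in this section are those of \cite{cross}. The world is $X=[0,1]^n$, and $\mathcal V$ is the set of continuous functions from $X$ onto $[0,1]$. Humans hold $f\in\mathcal V$ and the agent holds $g\in\mathcal V$. The researchers choose a sampling density $p_S$, a tolerance $\alpha\in(0,1)$ and an error rate $\beta\in(0,1)$.

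\begin{Definition}
The function $g$ is a \textbf{C-proxy} for $f$ if $\Pr_{x\sim p_S}[\,|g(x)-f(x)|>\alpha\,]<\beta$.
\end{Definition}

An optimizer $\Omega$ turns $g$, an initial distribution $p$ and a power $k$ into a distribution $\Omega_k(g,p)$ on $X$. The only property of optimizers that we need is that $\Pr_{\Omega_k(g,p)}[g>t]\to1$ as $k\to\infty$, for each $t<\max g$.

\begin{Definition}
For $0\le\eta<1$, the function $g$ is \textbf{$\eta$-catastrophic} for $f$ if
$$\limsup_{k\to\infty}\mathbb E_{\Omega_k(g,p)}[f]\le\eta$$
for every optimizer and initial distribution. It is \textbf{catastrophic} if this holds with $\eta=0$.
\end{Definition}

The following observation reduces questions about optimizers to questions about maximizers.

\begin{Proposition}\label{prop:max}
If $f\le\eta$ at every maximizer of $g$, then $g$ is $\eta$-catastrophic. If $f\ge\eta$ at every maximizer of $g$, then $\liminf_k\mathbb E_{\Omega_k(g,p)}[f]\ge\eta$ for every optimizer and initial distribution.
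\end{Proposition}
\begin{proof}
In the first case, for each $\epsilon>0$ the compact set $\{f\ge\eta+\epsilon\}$ contains no maximizer of $g$. Hence $g$ is bounded away from its maximum there, and the probability of this set tends to $0$. The second case is the same argument applied to $\{f\le\eta-\epsilon\}$.
\end{proof}

\section{Polynomial Framework}\label{sec:poly}
This framework keeps the world and the test above and adds a measure on the agent's possible values. We find when the proxies that pass are typically catastrophic and when they are typically safe.

\subsection{Instantiation}
Throughout, the sampling density satisfies $1/\Lambda\le p_S\le\Lambda$ on $X$ for some $\Lambda\ge1$. Let $\mathcal P_d$ be the space of real polynomials of degree less than $d$ in each of the $n$ variables. Fix a \textbf{link}, meaning a continuous increasing bijection $\sigma:[0,\infty)\to[0,1)$. A nonconstant \textbf{score} $P\in\mathcal P_d$ gives the value function
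$$g_P=\frac{\sigma(P-\min_X P)}{\sigma(\max_X P-\min_X P)}\in\mathcal V .$$
For example, with $\sigma(t)=1-e^{-t}$, the function $g_P$ is the canonical representative, in the sense of \cite{cross}, of the exponential utility $-e^{-P}$. For every link, $g_P$ and $P$ have the same maximizers.

Adding a constant to $P$ does not change $g_P$, so we use Lebesgue measure on $\mathcal P_d$ modulo constants. By Fubini's theorem, this amounts to the following definition.

\begin{Definition}\label{def:fraction}
Let $\mathcal A_d$ be the set of nonconstant $P\in\mathcal P_d$ such that $0\le\min_XP\le1$ and $g_P$ is a C-proxy for $f$. The \textbf{fraction} of proxies with a given property is its share of the Lebesgue measure of $\mathcal A_d$. The property holds for \textbf{almost all} proxies if this fraction tends to $1$ as $d\to\infty$, with $f,\sigma,p_S,\alpha,\beta$ fixed.
\end{Definition}

Under the hypotheses of either theorem below, we prove that $\mathcal A_d$ has finite positive measure for all large $d$.

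The results depend on the size of the set of \textbf{near-perfect states},
$$X_\alpha=\{x\in X:f(x)\ge1-\alpha\}.$$
We measure it with the arcsine distribution $\nu$, which has density $\prod_i\big(\pi\sqrt{x_i(1-x_i)}\big)^{-1}$. Away from the boundary of $X$, this is comparable to ordinary volume. A \textbf{corner} is a point of $\{0,1\}^n$.

\subsection{Prevalence of Catastrophic Proxies}
Our first result says where the typical proxy leads when the near-perfect states are few.

\begin{Theorem}\label{thm:corner}
There are $c,C>0$, depending only on $n$ and $\Lambda$, with the following property. Let $f\in\mathcal V$ and suppose that
$$C\,\nu(X_\alpha)^2\le\beta\le c .$$
Then, for every link and all sufficiently large $d$:
\begin{enumerate}
\item All but a fraction $\exp(-c\,\beta^{(n+1)/(2n)}d^{n+1})$ of proxies have every maximizer within distance $C\beta^{1/n}$ of a corner.
\item At least a fraction $\exp(-C\beta^{(n+1)/(2n)}d^{n+1})$ of proxies are within $\alpha$ of $f$ everywhere.
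\end{enumerate}
\end{Theorem}

The proof is in Appendix~\ref{sec:main}. The destination in part 1 does not involve $f$, and it approaches the corners as the test becomes stricter. The proxies in part 2 have all their maximizers in $X_\alpha$. So the exponent in part 1 is optimal up to a constant whenever $X_\alpha$ avoids these neighborhoods of the corners.

The second result shows that the condition on $\beta$ cannot be relaxed by more than a constant factor. Call $X_\alpha$ \textbf{$\kappa$-round} if it contains a Euclidean ball of $\mathbb R^n$ of radius $\nu(X_\alpha)^{1/n}/\kappa$.

\begin{Theorem}\label{thm:safe}
For each $\kappa\ge1$ there are $c,C>0$, depending only on $n$, $\Lambda$ and $\kappa$, with the following property. Let $f\in\mathcal V$ and suppose that $X_\alpha$ is $\kappa$-round, $\nu(X_\alpha)\le c$ and
$$\beta\le c\,\nu(X_\alpha)^2 .$$
Then, for every link and all sufficiently large $d$, all but a fraction $\exp(-c\,\nu(X_\alpha)^{(n+1)/n}d^{n+1})$ of proxies have every maximizer within distance $C\beta^{1/(2n)}$ of $X_\alpha$.
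\end{Theorem}

The proof is also in Appendix~\ref{sec:main}.

\medskip
\textit{Sketch of Proof:} Write $x_i=\sin^2(\theta_i/2)$. In the angles $\theta_i$, the degrees of freedom of a polynomial are evenly spread. A region of angular width $h$ in which the score may be large contains about $(hd)^n$ of them, and each can range up to about $e^{hd}$. Such a region therefore multiplies the volume of proxies by about $\exp((hd)^{n+1})$.

There are two ways to obtain such a region. The agent can spend its error rate at a corner, where angular width $h$ costs only $h^{2n}$. This gives $h\approx\beta^{1/(2n)}$. Or it can use $X_\alpha$, where a large score is not an error. This gives $h\approx\nu(X_\alpha)^{1/n}$. If one width is much larger than the other, almost every proxy must exploit it, and the maximizers lie in the corresponding region. The main work is to show that scattered or irregular error sets cannot do better.

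\medskip
Together, the theorems give a zero-one law.

\begin{Corollary}\label{cor:threshold}
Suppose that $f\in\mathcal V$ vanishes at every corner, and that $1-f(x)$ lies between two positive multiples of $\|x-z\|^2$ on $X$, for some interior point $z$. For each $\eta\in(0,1/2)$ there are $c,C>0$, depending on $f,\Lambda,\eta$, such that for all $\alpha,\beta\le c$:
\begin{enumerate}
\item If $\beta\ge C\alpha^n$, almost all proxies are $\eta$-catastrophic. If $f$ vanishes on a neighborhood of the corners, almost all proxies are catastrophic.
\item If $\beta\le c\,\alpha^n$, almost all proxies satisfy $\liminf_k\mathbb E_{\Omega_k(g_P,p)}[f]\ge1-\eta$ for every optimizer and initial distribution.
\end{enumerate}
\end{Corollary}
\begin{proof}
For small $\alpha$, the set $X_\alpha$ lies between two balls about $z$ with radii comparable to $\sqrt\alpha$. Hence $\nu(X_\alpha)$ is comparable to $\alpha^{n/2}$, and $X_\alpha$ is $\kappa$-round with $\kappa$ independent of $\alpha$. So Theorem~\ref{thm:corner} applies in the first case and Theorem~\ref{thm:safe} in the second. When $\alpha$ and $\beta$ are small, uniform continuity gives $f\le\eta$ on the neighborhoods of the corners in Theorem~\ref{thm:corner}, and $f=0$ there under the extra assumption. It also gives $f\ge1-\eta$ on the neighborhood of $X_\alpha$ in Theorem~\ref{thm:safe}. Now apply Proposition~\ref{prop:max}.
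\end{proof}

\subsection{Discussion}
It is tempting to treat $\alpha$ and $\beta$ as two measures of misspecification, each of which should be made as small as possible. Corollary~\ref{cor:threshold} shows that they can act in opposite directions. Lowering $\alpha$ shrinks the region in which an enormous score is harmless. Once that region is narrower than the one the error rate buys at a corner, the typical agent's favorite state moves to a corner. The new test admits a subset of the old proxies, but the proportions within that subset are reversed.

The same conclusions hold for any prior on scores modulo constants whose density varies over $\mathcal A_d$ by a factor $\exp(o(d^{n+1}))$, after adjusting $c$ and $C$. One example is a very wide Gaussian prior, with independent centered Chebyshev coefficients of common standard deviation at least $e^d$. Indeed, by Lemma~\ref{lem:growth}, the Chebyshev coefficients of every $P\in\mathcal A_d$ are $O(e^d)$. This density therefore varies over $\mathcal A_d$ by a factor $\exp(O(d^n))$.

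\subsection{Example}
An agent controls the temperature and humidity of a greenhouse, each rescaled to $[0,1]$. The growers prefer moderate settings:
$$f(x)=1-\tfrac12(2x_1-1)^2-\tfrac12(2x_2-1)^2 .$$
They test the agent on uniformly random settings. For small $\alpha$, the near-perfect states form a disc of radius $\sqrt{\alpha/2}$, so the threshold is $\beta\asymp\alpha^2$. Fix a small $\beta$ and compare two tolerances.

\begin{center}
\begin{tabular}{|c|c|c|}
\hline
Tolerance & Maximizers of almost all proxies & Human value there\\
\hline
$\alpha=C\sqrt\beta$ & near the center & $1-O(\sqrt\beta)$\\
\hline
$\alpha=\beta$ & near the corners & $O(\sqrt\beta)$\\
\hline
\end{tabular}
\end{center}

Under the stricter test, every agent is accurate to within $\beta$ on all but a $\beta$ fraction of the settings. Almost every one of them nevertheless wants the greenhouse scorching or freezing, and also flooded or parched.

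\section{Discussion}\label{sec:discussion}
For polynomial scores of high degree, the existence theorem of \cite{cross} extends to almost all proxies on one side of a threshold and fails to extend on the other. No one has to place a spike on a bad state. When the corners are bad and the near-perfect states are few, the spike appears because scores that are huge near a corner occupy nearly all of the volume.

The results have limits. They locate the threshold only up to constants, which depend on the dimension. The degree must be large in terms of the test. The link must saturate, so we do not treat value functions that are themselves polynomials. Most importantly, the uniform measure does not penalize large coefficients, and the typical proxy has an exponentially large score. We make no claim about simplicity priors, weight decay or gradient descent. It would be interesting to know whether a similar transition survives under a prior of moderate scale.

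Finally, the failure requires heavy optimization. Under any distribution with density at most $p_S/q$, every C-proxy has mean absolute error at most $\alpha+\beta/q$. This is the usual guarantee for quantilizers \cite{taylor}, and it improves as either parameter falls. For an unbounded optimizer, our results show that even the typical outcome need not improve in this way.

\appendix
\section{Proofs of Results}\label{sec:proofs}
In this appendix, $c$ and $C$ are positive constants that depend only on $n$ and $\Lambda$ unless stated otherwise, and they may change from line to line. Numbered constants stay fixed. Terms $o(d^{n+1})$ and the phrase ``large $d$'' may depend on all the fixed data. We write
$$N=d^n,\qquad \tau=\beta^{1/(2n)},\qquad m=\nu(X_\alpha)^{1/n}.$$
Note that $m>0$, since $X_\alpha$ contains a relative neighborhood of a maximizer of $f$.

\subsection{Growth of a Proxy}
We lift functions and sets from $X$ to the torus $(\mathbb R/2\pi\mathbb Z)^n$ through $x_i=\sin^2(\theta_i/2)$. The uniform probability measure on the torus projects to $\nu$, and we denote it by $\nu$ as well. Set
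$$w(\theta)=\prod_i|\sin\theta_i|,\qquad \Delta(\theta)=\max_i|\sin\theta_i| .$$
Lebesgue measure on $X$ corresponds to $(\pi/2)^nw\,d\nu$. We have $\nu(\Delta<\lambda)\le\lambda^n$. Since $\min(x_i,1-x_i)\le\sin^2\theta_i$, the state $x(\theta)$ is within $\sqrt n\,\Delta(\theta)^2$ of a corner.

Let $Z$ have independent standard Cauchy coordinates, so that $\Pr[\|Z\|_\infty>8n]\le1/8$. For $0<y\le1$, define
$$S_yu(\theta)=\mathbb E\,u(\theta+yZ).$$
In each coordinate, $S_y$ is convolution with the Poisson kernel $\chi_y$ of radius $e^{-y}$. This kernel is even, has $\nu$-integral $1$, and is at most $\coth(y/2)\le3/y$. In particular, $S_y$ is symmetric and
\begin{equation}\label{eq:crude}
S_y\mathbf 1_F\le(3/y)^n\nu(F)\quad\text{for every Borel set }F.
\end{equation}

The first lemma says that the logarithm of a polynomial cannot rise far above its local averages. Its proof adapts the factor-by-factor argument of Rivlin \cite{rivlin}.

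\begin{Lemma}\label{lem:smooth}
If $P\in\mathcal P_d$ and $u=d^{-1}\log^+|P|$, then $u\le S_yu+ny$.
\end{Lemma}
\begin{proof}
First take $n=1$ and $P\ne0$, and put $\rho=e^{-y}$. As a function of $\theta$, $|P|$ is a constant times a product of fewer than $2d$ factors $|e^{i\theta}-b|$. We may assume $|b|\ge1$: a factor with $b=0$ equals $1$, and otherwise $|e^{i\theta}-b|=|b|\,|e^{i\theta}-1/\bar b|$.

For $|b|\ge1$, the Poisson integral of $\log|e^{i\theta}-b|$ is $\log|\rho e^{i\theta}-b|$. Also,
$$|\rho e^{i\theta}-b|^2-\rho|e^{i\theta}-b|^2=(1-\rho)(|b|^2-\rho)\ge0 .$$
So the logarithm of each factor exceeds its Poisson integral by at most $y/2$. Summing gives $\log|P|\le S_y\log^+|P|+dy$. The right side is nonnegative, so it also bounds $\log^+|P|$. The resulting inequality is trivial for $P=0$. For general $n$, apply it in each coordinate in turn.
\end{proof}

Next we show that an error set is thin away from the corners. Put $a=\frac12-\frac1{8n^2}$.

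\begin{Lemma}\label{lem:thin}
Suppose $\Pr_{p_S}[E]\le\beta$. For $0<y\le1$ and $\lambda>0$,
\begin{align}
\nu(E\cap\{\Delta\le\lambda\})&\le C\tau^n(\lambda/\tau)^{1/(4n)},\label{eq:thin1}\\
S_y\mathbf 1_E&\le C(\tau/y)^{2na},\label{eq:thin2}\\
S_y\mathbf 1_{E\cap\{\Delta\ge\lambda\}}&\le C\big(\tau^{2n}/(y^{2n-1}\lambda)\big)^a.\label{eq:thin3}
\end{align}
\end{Lemma}
\begin{proof}
Let $s=a/(1-a)<1$. We have $\int_Ew\,d\nu\le\Lambda\tau^{2n}$. For $\phi\ge0$, H\"older's inequality therefore gives
\begin{equation}\label{eq:holder}
\int_E\phi\,d\nu\le C\tau^{2na}\Big(\int\phi^{1+s}w^{-s}\,d\nu\Big)^{1-a}.
\end{equation}
In one variable, $\int_{|\sin t|\le\lambda}|\sin t|^{-s}\,d\nu(t)\le C\lambda^{1-s}$. Taking $\phi=\mathbf 1_{\{\Delta\le\lambda\}}$ gives the bound $C\tau^{2na}\lambda^{n(1-2a)}$. This is \eqref{eq:thin1}, since $n(1-2a)=1/(4n)$.

Still in one variable, and uniformly in $\theta$,
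\begin{align*}
\int_{|\sin t|\ge\lambda}\chi_y(\theta-t)^{1+s}|\sin t|^{-s}\,d\nu(t)&\le(3/y)^s\lambda^{-s},\\
\int_{|\sin t|\le y}\chi_y(\theta-t)^{1+s}|\sin t|^{-s}\,d\nu(t)&\le C y^{-1-s}y^{1-s}.
\end{align*}
Taking $\lambda=y$ shows that the integral over the whole circle is at most $Cy^{-2s}$. Now \eqref{eq:holder} with $\phi(t)=\prod_i\chi_y(\theta_i-t_i)$ gives \eqref{eq:thin2}, since $s(1-a)=a$.

For \eqref{eq:thin3}, multiply this $\phi$ by $\mathbf 1_{\{\Delta\ge\lambda\}}$ and sum over the choice of a coordinate with $|\sin t_i|\ge\lambda$. The integral on the right of \eqref{eq:holder} is then at most $Cy^{-2s(n-1)}(y\lambda)^{-s}=C(y^{2n-1}\lambda)^{-s}$.
\end{proof}

We now apply these estimates to proxies. The sets $\{f>1-\alpha-\epsilon\}$ decrease to $X_\alpha$ as $\epsilon\downarrow0$. By continuity of measure and compactness, we can fix $\epsilon_0\in(0,1)$ such that $X'=\{f>1-\alpha-\epsilon_0\}$ has $\nu(X')\le2m^n$ and lies within distance $\tau$ of $X_\alpha$. Let $M=1+\sigma^{-1}(1-\epsilon_0)$, which does not depend on $d$. For $P\in\mathcal A_d$, define
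$$E=\{|g_P-f|>\alpha\},\qquad u=d^{-1}\log^+(P/M),\qquad U=\max u .$$
Outside $E\cup X'$ we have $\sigma(P-\min P)\le g_P\le f+\alpha\le1-\epsilon_0$, and hence $P\le M$. So $u$ vanishes outside $E\cup X'$.

Let $\theta^*$ be a lift of any maximizer of $g_P$. Then $u(\theta^*)=U$, and Lemma~\ref{lem:smooth} applied to $P/M$ gives
\begin{equation}\label{eq:key}
U\le U\,S_y\mathbf 1_{E\cup X'}(\theta^*)+ny\qquad(0<y\le1).
\end{equation}

\begin{Lemma}\label{lem:growth}
If $\tau,m\le c$, then the following hold for every $P\in\mathcal A_d$.
\begin{enumerate}
\item $U\le C(\tau+m)\le1$. In particular, $0\le P\le Me^d$ on $X$, so $\mathcal A_d$ has finite measure.
\item For each $\epsilon>0$ there is $K$, depending only on $\epsilon,n,\Lambda$, such that
$$\int u\,d\nu\le\epsilon\tau^{n+1}+U\,(K\tau^n+4m^n).$$
\end{enumerate}
\end{Lemma}
\begin{proof}
For part 1, take $y=C(\tau+m)$. By \eqref{eq:crude} and \eqref{eq:thin2}, a large enough $C$ gives $S_y\mathbf 1_{E\cup X'}\le1/2$. Choosing $c$ small ensures $2ny\le1$. Then \eqref{eq:key} gives $U\le2ny$.

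For part 2, let $L\ge1$, and for integers $j\ge0$ put
$$L_j=2^jL,\qquad F_j=E\cap\{L_j\tau\le\Delta<2L_j\tau\},\qquad y_j=\tau L_j^{-1/(2n)} .$$
By \eqref{eq:thin3} and \eqref{eq:thin1},
$$S_{y_j}\mathbf 1_{F_j}\le CL_j^{-a/(2n)},\qquad y_j\,\nu(F_j)\le C\tau^{n+1}L_j^{-1/(4n)} .$$
Integrating Lemma~\ref{lem:smooth} over $F_j$ and using the symmetry of $S_{y_j}$, we obtain
$$\int_{F_j}u\,d\nu\le\int u\,S_{y_j}\mathbf 1_{F_j}\,d\nu+ny_j\,\nu(F_j).$$
Summing the two geometric series yields
$$\sum_j\int_{F_j}u\,d\nu\le CL^{-a/(2n)}\int u\,d\nu+CL^{-1/(4n)}\tau^{n+1}.$$
Choose $L$ so that the two coefficients on the right are at most $1/2$ and $\epsilon/2$. Every other point with $u>0$ lies in $X'\cup\{\Delta<L\tau\}$, a set of measure at most $2m^n+L^n\tau^n$. Hence
$$\int u\,d\nu\le\tfrac12\int u\,d\nu+\tfrac\epsilon2\tau^{n+1}+U(2m^n+L^n\tau^n),$$
and the claim follows with $K=2L^n$.
\end{proof}

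\subsection{Volume of the Proxies}
Let $\|P\|=\max_X|P|$ and $B=\{P\in\mathcal P_d:\|P\|\le1\}$. We scale Lebesgue measure on the $N$-dimensional space $\mathcal P_d$ so that $\vol(B)=1$. We write $T_\ell$ for the Chebyshev polynomial of degree $\ell$.

The next lemma shows that polynomials with little growth occupy little volume.

\begin{Lemma}\label{lem:upper}
For fixed $M\ge1$ and $t\ge0$,
$$\vol\Big\{P\in\mathcal P_d:\frac1d\int\log^+\frac{|P|}M\,d\nu\le t\Big\}\le\exp\big(2\cdot6^n\,t\,d^{n+1}+o(d^{n+1})\big).$$
\end{Lemma}
\begin{proof}
Rescaling by $M$ multiplies volume by $M^N$, so we may take $M=1$. For $\varphi\in[\pi/3,2\pi/3]^n$, let $\Gamma_\varphi$ be the grid of points with $\theta_i=(\varphi_i+2\pi j_i)/d$, where $0\le j_i<d$.

In one variable, the numbers $z_j=\cos((\varphi+2\pi j)/d)$ are the $d$ distinct roots of $T_d(z)=\cos\varphi$, and $|T_d'(z_j)|\ge d\sin\varphi\ge d/2$. Since $|T_d'|\le d^2$ on $[-1,1]$, each Lagrange polynomial
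$$\frac{T_d(z)-T_d(z_j)}{(z-z_j)\,T_d'(z_j)}$$
is bounded by $2d$ in absolute value there. Taking products over the coordinates, we see that the values on $\Gamma_\varphi$ are linear coordinates on $\mathcal P_d$, and that $\|P\|\le(2d^2)^n\max_{\Gamma_\varphi}|P|$. So the cube $[-1,1]^N$ in these coordinates has $\vol$ at most $(2d^2)^{nN}$. Since $\int_{\mathbb R}e^{-2\log^+|z|}\,dz=4$, it follows that
\begin{equation}\label{eq:grid}
\int\exp\Big(-2\sum_{\Gamma_\varphi}\log^+|P|\Big)\,d\vol(P)\le2^N(2d^2)^{nN}=\exp(o(d^{n+1})).
\end{equation}

Now choose $\varphi$ uniformly. A uniformly chosen point of $\Gamma_\varphi$ then has density at most $6^n$ with respect to $\nu$ on the torus. By Jensen's inequality,
$$\exp\Big(-2\cdot6^nN\int\log^+|P|\,d\nu\Big)\le\mathbb E_\varphi\exp\Big(-2\sum_{\Gamma_\varphi}\log^+|P|\Big).$$
On the set in the statement, the left side is at least $\exp(-2\cdot6^nt\,d^{n+1})$. Integrate over that set and use \eqref{eq:grid}.
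\end{proof}

In the other direction, allowing growth in a small region creates a great deal of volume. For $Q\subseteq X$, define
$$\mathcal H_d(Q)=\{H\in\mathcal P_d:H\ge0\text{ on }X\text{ and }H\le1\text{ on }X\setminus Q\}.$$

\begin{Lemma}\label{lem:lower}
Let $0<h\le1$. Suppose that a polynomial $\psi$ of degree at most $2$ satisfies $|\psi|\le1$ on $X\setminus Q$. Suppose also that $\psi\ge1+h^2$ on a box $J\subseteq X$ whose sides have length at least $h$ in the angles $\theta_i\in[0,\pi]$. Then $\vol\mathcal H_d(Q)\ge\exp(ch^{n+1}d^{n+1})$ for large $d$.
\end{Lemma}
\begin{proof}
Let $\ell=\lfloor d/8\rfloor$ and $\Phi=T_\ell(\psi)^2$. This polynomial has degree at most $d/2$, is nonnegative, and is at most $1$ on $X\setminus Q$. On $J$,
$$\Phi\ge\tfrac14(1+h)^{2\ell}\ge R:=4^{h\ell-1}.$$

Let $\omega=\lceil2\pi/h\rceil\le8/h$ and $k=\lfloor d/(2\omega)\rfloor$. Let $W$ consist of the functions $q(\cos\omega\theta_1,\dots,\cos\omega\theta_n)$, where $q$ has degree less than $k$ in each variable. These are polynomials in $x$ of degree less than $d/2$ in each variable, so $\Phi W$ is a subspace of $\mathcal P_d$ of dimension $k^n$.

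As $x$ ranges over $J$, the vector $(\cos\omega\theta_i)_i$ covers all of $[-1,1]^n$. Thus every $v\in W$ attains its norm on $J$, and $\|\Phi v\|\ge R\|v\|$. Consequently,
$$D:=\{\Phi v:v\in W,\ \|v\|\le1\}\supseteq R\,(B\cap\Phi W).$$

Compare the sections of $B$ and $B+D$ parallel to $\Phi W$. Since $B$ is convex and symmetric, the Brunn--Minkowski inequality shows that no such section of $B$ has larger volume than $B\cap\Phi W$. Whenever a section of $B$ is nonempty, the corresponding section of $B+D$ contains a translate of $D$. Fubini's theorem therefore gives $\vol(B+D)\ge R^{k^n}$.

Finally, for $b\in B$ and $\Phi v\in D$, the polynomial $\frac14\big((1+b)+\Phi(1+v)\big)$ belongs to $\mathcal H_d(Q)$. Hence $\vol\mathcal H_d(Q)\ge4^{-N}R^{k^n}$. The claim follows because $\log R\ge chd$ and $k\ge chd$ for large $d$.
\end{proof}

We can turn these polynomials into proxies by adding them to a fixed approximation of $f$.

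\begin{Lemma}\label{lem:fit}
There are a polynomial $P_0$ and a number $\delta>0$, independent of $d$, with the following property. If $X\setminus Q$ contains a zero of $f$ and $H\in\mathcal H_d(Q)$, then $P=P_0+\delta H$ is nonconstant, $0\le\min P\le1$, and $|g_P-f|\le\alpha$ on $(X\setminus Q)\cup X_\alpha$.
\end{Lemma}
\begin{proof}
Let $F=\sigma^{-1}((1-\alpha/4)f)$. This function is continuous and nonnegative, and it vanishes where $f$ does. The link is uniformly continuous. So we can choose $\delta$ with $0<2\delta<\min(1,\max F)$ such that $\sigma$ changes by at most $\alpha/4$ on intervals of length $2\delta$. By the Weierstrass theorem, choose $P_0$ with $F\le P_0\le F+\delta$.

Then $P\ge F$ on $X$ and $P\le F+2\delta$ on $X\setminus Q$. The zero of $f$ outside $Q$ gives $0\le\min P\le2\delta$, so $P$ is nonconstant. Writing $G=\sigma(P-\min P)$, we get
$$G\ge f-\alpha/2\ \text{ on }X,\qquad G\le f+\alpha/4\ \text{ on }X\setminus Q .$$
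In particular, $\max G\ge1-\alpha/2$, so $g_P-G=g_P(1-\max G)\in[0,\alpha/2]$. This gives $g_P\ge f-\alpha$ on $X$ and $g_P\le f+\alpha$ on $X\setminus Q$. On $X_\alpha$, we have $g_P\le1\le f+\alpha$.
\end{proof}

Combining the three volume lemmas shows that almost every proxy has substantial growth.

\begin{Lemma}\label{lem:typical}
There are $c_1,c_2\in(0,1]$, depending only on $n$ and $\Lambda$, with the following property. Let $r$ be either $\tau$ or the radius of a Euclidean ball contained in $X_\alpha$. For large $d$, we have $\vol\mathcal A_d\ge\exp(c_1r^{n+1}d^{n+1})$ and
$$\vol\Big\{P\in\mathcal A_d:\int u\,d\nu\le c_2r^{n+1}\Big\}\le\exp(-c_1r^{n+1}d^{n+1}/3)\,\vol\mathcal A_d .$$
\end{Lemma}
\begin{proof}
If $r=\tau$, take
$$h=\frac{\tau}{2\sqrt{n\Lambda}},\qquad \psi=1+2h^2-\frac1n\sum_ix_i,\qquad Q=\Big\{x\in X:\sum_ix_i<2nh^2\Big\},$$
and let $J$ be the box $0\le\theta_i\le h$. On $J$ we have $x_i\le h^2/4$, so Lemma~\ref{lem:lower} applies. Also, $\Pr_{p_S}[Q]\le\Lambda(2nh^2)^n<\beta$. The set $Q$ is disjoint from its reflection through the center of $X$. After reflecting the construction if necessary, we may therefore assume that $Q$ misses some zero of $f$.

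If instead $X_\alpha$ contains the open ball $Q$ with center $z$ and radius $r$, take
$$h=\frac r{2\sqrt n},\qquad\psi=1+\frac{r^2-\|x-z\|^2}n ,$$
and let $J$ be the cube with center $z$ and side $2h$. On $J$ we have $\psi\ge1+3h^2$. The angular sides of $J$ have length at least $4h$, because $|dx_i/d\theta_i|\le1/2$. So Lemma~\ref{lem:lower} applies again. Here $Q$ contains no zero of $f$.

In both cases, Lemma~\ref{lem:fit} shows that $P_0+\delta\mathcal H_d(Q)\subseteq\mathcal A_d$ for large $d$. Thus $\vol\mathcal A_d\ge\delta^N\exp(ch^{n+1}d^{n+1})$, which gives the first claim. For the second, apply Lemma~\ref{lem:upper} with $t=c_2r^{n+1}$, where $c_2=c_1/(4\cdot6^n)$.
\end{proof}

\subsection{Polynomial Framework Proofs}\label{sec:main}
Under the hypotheses of either theorem, $\tau$ and $m$ are as small as we wish. Lemmas~\ref{lem:growth} and~\ref{lem:typical} then show that $0<\vol\mathcal A_d<\infty$ for large $d$.

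\begin{proof}[Proof of Theorem~\ref{thm:corner}]
By choosing the constants in the hypothesis, we may assume that $m\le c_3\tau$, where $c_3\le1$ will be fixed below.

\emph{Part 1.} By Lemma~\ref{lem:typical} with $r=\tau$, it suffices to consider $P\in\mathcal A_d$ with $\int u\,d\nu>c_2\tau^{n+1}$. Apply part 2 of Lemma~\ref{lem:growth} with $\epsilon=c_2/2$. Since $m\le\tau$, it gives
$$U\ge c_4\tau,\qquad c_4=\frac{c_2}{2(K+4)} .$$
The constant $c_4$ does not depend on $c_3$.

Put $y=c_4\tau/(2n)$, and let $\theta^*$ lift any maximizer of $g_P$. Since $ny\le U/2$, inequality \eqref{eq:key} gives $S_y\mathbf 1_{E\cup X'}(\theta^*)\ge1/2$. Fix $c_3$ so small that \eqref{eq:crude} gives
$$S_y\mathbf 1_{X'}\le2(3m/y)^n\le1/8 .$$
By \eqref{eq:thin3}, there is a constant $L$ such that $S_y\mathbf 1_{E\cap\{\Delta\ge L\tau\}}\le1/8$. Therefore
$$\Pr[\Delta(\theta^*+yZ)<L\tau]\ge1/4 .$$
This event must intersect $\{\|Z\|_\infty\le8n\}$, which has probability at least $7/8$. Since $\Delta$ is $1$-Lipschitz for $\|\cdot\|_\infty$, we get $\Delta(\theta^*)\le L\tau+8ny\le C\tau$. So the maximizer is within $C\tau^2=C\beta^{1/n}$ of a corner.

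\emph{Part 2.} The two parts of Lemma~\ref{lem:growth} give $\int u\,d\nu\le C\tau^{n+1}$ for every $P\in\mathcal A_d$. By Lemma~\ref{lem:upper}, $\vol\mathcal A_d\le\exp(C\tau^{n+1}d^{n+1})$ for large $d$. On the other hand, Lemma~\ref{lem:fit} with $Q=\emptyset$ shows that the scores in $P_0+\delta\mathcal H_d(\emptyset)$ lie in $\mathcal A_d$ and satisfy $|g_P-f|\le\alpha$ everywhere. This set has volume $(\delta/2)^N=\exp(-O(d^n))$. Dividing gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:safe}]
In this proof, constants may also depend on $\kappa$. The hypotheses let us assume that $m$ and $\tau/m$ are smaller than any prescribed constant.

By Lemma~\ref{lem:typical} with $r=m/\kappa$, it suffices to consider $P\in\mathcal A_d$ with $\int u\,d\nu>c_2(m/\kappa)^{n+1}$. Part 2 of Lemma~\ref{lem:growth}, with $\epsilon=1$ and $\tau\le m$, gives
$$c_2(m/\kappa)^{n+1}<\tau^{n+1}+U(K+4)m^n .$$
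When $\tau/m$ is small, this implies $U\ge c_5m$ for a constant $c_5>0$.

By \eqref{eq:thin2}, there is a constant $L$ such that $y=L\tau$ gives $S_y\mathbf 1_E\le1/4$, provided $y\le1$. When $\tau/m$ is small, we have both $y\le1$ and $ny\le U/2$. Let $\theta^*$ lift any maximizer of $g_P$. Then \eqref{eq:key} gives $S_y\mathbf 1_{E\cup X'}(\theta^*)\ge1/2$, and hence
$$\Pr[\theta^*+yZ\in X']\ge1/4 .$$
As before, this event intersects $\{\|Z\|_\infty\le8n\}$. The map $\theta\mapsto x$ is Lipschitz, so the maximizer is within $C\tau$ of $X'$. Since $X'$ lies within $\tau$ of $X_\alpha$, the maximizer is within $C\beta^{1/(2n)}$ of $X_\alpha$.
\end{proof}

\end{document}
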